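# A sharp noise threshold for global structured low-rank approximation by variable projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structured low-rank approximation of data that consist of a low-rank signal and Gaussian noise of variance $\sigma^2$. The strength of the signal is measured by a margin $\rho$, a structured analogue of the smallest nonzero singular value. For every affine structure of $m\times n$ matrices and every weighted 2-norm, we minimize the variable projection cost *globally* in polynomial time once $\rho^2/\sigma^2$ exceeds $n^{1/2}$ times a polynomial in $m$ and a logarithmic factor. No starting point, noise level or conditioning assumption is needed. For mosaic Hankel matrices the time is nearly linear in $n$. The exponent $1/2$ is sharp: a polynomial-time algorithm for $\rho^2/\sigma^2\ge n^{1/2-\gamma}$ would imply $\mathrm{NP}=\mathrm{RP}$. For scalar Hankel matrices and known $\sigma$, the threshold drops to a power of $\log n$.

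## 1. Introduction

Let $\mathscr S(p)=S_0+\sum_{i=1}^{n_p}p_iS_i$ be an affine structure of real $m\times n$ matrices, $m\le n$, and let $\|p\|_W^2=p^\top Wp$. The matrix $W$ is either positive definite or diagonal with entries in $(0,\infty]$. An infinite weight fixes a parameter.

**Problem 1 (Structured low-rank approximation).** Given data $p_D\in\mathbb R^{n_p}$ and $1\le r<m$,
$$
\text{minimize }\ \|p_D-\hat p\|_W^2\quad\text{subject to}\quad\operatorname{rank}\mathscr S(\hat p)\le r.\tag{SLRA}
$$

A *mosaic Hankel* matrix is a block matrix whose blocks are Hankel and have separate parameters. For this structure, Problem 1 includes errors-in-variables identification, output-error identification and exponential fitting. In these applications $m\ll n$.

Usevich and Markovsky [1] showed that one iteration of a local method then takes time linear in $n$. We ask when the global solution can be found at a comparable price.

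### 1.1. Variable projection and the noise model

Put $d=m-r$ and $N=nd$. Let $L$ be square with $LL^\top=W^{-1}$, where $\infty^{-1}=0$. For $R\in\mathbb R^{d\times m}$ define
$$
s(R)=\operatorname{vec}(R\mathscr S(p_D)),\quad G(R)=\big[\operatorname{vec}(RS_1)\ \cdots\ \operatorname{vec}(RS_{n_p})\big]L,\quad \Gamma(R)=G(R)G(R)^\top .
$$
Call $R$ *regular* if $\Gamma(R)$ is invertible. For regular $R$, the squared distance from $p_D$ to $\{\hat p:R\mathscr S(\hat p)=0\}$ is $f(R)=s(R)^\top\Gamma(R)^{-1}s(R)$. Variable projection [1, 2] solves
$$
\text{minimize } f(R)\text{ over regular }R.\tag{OUTER}
$$

Regularity is the standing assumption of [1]. Problems (OUTER) and (SLRA) coincide if every feasible $R$ of full row rank is regular. This holds for mosaic Hankel structures with $d=1$ and $W\succ0$ [1, Section 6.1]. In other cases our algorithmic results concern (OUTER).

We write $R(\theta)=[X\ \ tI_d]$ with $\theta=\operatorname{col}(\operatorname{vec}X,t)\in\mathbb R^k$ and $k=dr+1\le N$. We regard $s,G,\Gamma,f$ as functions of $\theta$. The data follow the model for which (SLRA) is maximum likelihood estimation:
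$$
p_D=p_0+\sigma L\nu,\qquad \nu\sim\mathcal N(0,I),\qquad \operatorname{rank}\mathscr S(p_0)=r.\tag{MODEL}
$$
Here $\sigma>0$, and $R(\theta_0)\mathscr S(p_0)=0$ for a regular $\theta_0$ with $\|\theta_0\|=1$. If $d>1$, we assume that $\theta_0$ has $t\ne0$, as in structured total least squares. The signal $p_0$ is otherwise arbitrary.

### 1.2. Optimization methods and their guarantees

Problem 1 is NP-hard in the worst case [3]. Local methods converge quickly near a solution [4], and basins of convexity have been estimated for particular models [5]. The global minimizer is consistent under suitable regularity assumptions [6], but this does not say how to reach it. Gradient descent identifies linear systems whose denominators satisfy a positivity condition [7].

Global methods for general structures are expensive. One can compute all complex critical points [8]. The closest guarantee to ours is due to Cifuentes [9]. For $d=1$, his semidefinite relaxation, of order $(n_p+1)m$, is exact when $p_D$ is sufficiently close to a nondegenerate $p_0$. His theorem does not quantify the admissible noise. Unlike our method, the relaxation also certifies optimality. For scalar Hankel matrices, Ostrovskii [10] gives a tractable and nearly minimax estimate of $p_0$, which need not have low rank.

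Our algorithm uses several known ideas. Freezing the weight $\Gamma^{-1}$ goes back to Steiglitz and McBride [11]. Subtracting the noise bias from the resulting quadratic form is Kanatani's renormalization [12]. Convex combinations of quadratic constraints are used in set-membership identification [13], and the volume argument is that of the ellipsoid method [14].

We compute the weight from a whole ellipsoid that contains $\theta_0$, instead of from a point estimate. This weight never exceeds $\Gamma(\theta_0)^{-1}$, so it cannot amplify the noise at $\theta_0$, however ill-conditioned $\Gamma$ is.

### 1.3. Main results and composition of the paper

Section 2 defines the margin $\rho$. Section 3 extends $f$ to ellipsoids and bounds the noise. Section 4 proves the main theorem: with high probability, (OUTER) is solved globally in polynomial time if $\rho^2\gtrsim\sigma^2(k^2\sqrt N+k^3)$, up to logarithmic factors. The squared norm of the noise may thus exceed $\rho^2$ by a factor of nearly $\sqrt n$.

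Section 5 gives a nearly linear running time for mosaic Hankel matrices. It verifies the hypothesis in the ill-conditioned situation of [1, Section 6.2], and lowers the threshold for scalar Hankel matrices. Section 6 shows that the exponent $1/2$ cannot be lowered for general structures unless $\mathrm{NP}=\mathrm{RP}$. Longer proofs are in Appendix A.

### 1.4. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\preceq$ is the semidefinite order. We identify a symmetric matrix $M$ with the form $M(\theta)=\theta^\top M\theta$. The letters $C$ and $c$ denote positive constants, which are absolute except in Section 5.2 and its proof. The failure probability is $\delta\in(0,1/2)$, and $\ell=\log(n_p/\delta)$.

Put $\Gamma_0=\Gamma(\theta_0)$ and $a(\theta)=\operatorname{vec}(R(\theta)\mathscr S(p_0))$. Then
$$
s(\theta)=a(\theta)+\sigma G(\theta)\nu,\qquad \ker a=\mathbb R\theta_0 .
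$$
The noise-free cost is $f_0=a^\top\Gamma^{-1}a$.

## 2. The margin

### 2.1. Definition

The *margin* is the supremum of the numbers $\rho$ such that
$$
\rho\,\min_{\tau\in\mathbb R}\big\|\Gamma_0^{-1/2}G(\theta-\tau\theta_0)\big\|\le\big\|\Gamma_0^{-1/2}a(\theta)\big\|\quad\text{for all }\theta .\tag{$\rho$}
$$
It compares the misfit caused by a change of the model with the relative change of $G$. It is positive, and it is unaffected by rescaling $\theta_0$ or changing coordinates in $\theta$.

**Example 1.** Let $d=1$ and $W=I$. For unstructured matrices, $G(\theta)=I_n\otimes\theta^\top$, so the margin is the singular value $\sigma_r(\mathscr S(p_0))$. For mosaic Hankel matrices, $\|G(\theta)\|\le\sqrt m\,\|\theta\|$, and hence
$$
\rho^2\ge\frac{\sigma_r(\mathscr S(p_0))^2}{m\,\kappa_2(\Gamma_0)},
$$
where $\kappa_2$ is the condition number. Thus $\rho^2$ grows at least linearly in $n$ for persistently exciting data and bounded $\kappa_2(\Gamma_0)$. Section 5.2 gives the same growth in cases where $\kappa_2(\Gamma_0)$ is unbounded.

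### 2.2. An adapted norm

Multiplying $s,a,G$ on the left by $\Gamma_0^{-1/2}$ changes neither $f$ nor the algorithms below. In the analysis of Sections 2–4 we therefore assume $\Gamma_0=I$. We let $\rho>0$ be any finite number satisfying $(\rho)$. Define
$$
\lambda_0(\theta)=\frac{\operatorname{tr}\big(G(\theta)G(\theta_0)^\top\big)}N,\qquad
|\theta|^2=\lambda_0(\theta)^2+\frac{4\|a(\theta)\|^2}{\rho^2},\qquad
\alpha(\theta)=\frac{2\|a(\theta)\|}{\rho\,|\theta|}.
$$
Then $|\cdot|$ is a Euclidean norm, $|\theta_0|=1$, and $\alpha(\theta)$ is the sine of the angle between $\theta$ and $\theta_0$.

We extend $|\cdot|$ to a Hermitian norm on $\mathbb C^k$ and put $\mathcal D=\{\theta\in\mathbb C^k:|\theta-\theta_0|\le1/10\}$. The functions $\Gamma,f,f_0$ are extended holomorphically, so transposes involve no conjugation.

**Lemma 1.**

1. For real $\theta$, $\|G(\theta)\|\le\sqrt2\,|\theta|$.
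2. On $\mathcal D$, $\|G(\theta)-G(\theta_0)\|\le1/5$ and $\|\Gamma(\theta)^{-1}\|\le2$.
3. If $\theta$ is real and $\alpha(\theta)\le1/11$, then $\theta$ is regular and $f_0(\theta)\le\rho^2\alpha(\theta)^2$.

*Proof.* Let $\tau$ attain the minimum in $(\rho)$. Since $|\lambda_0(h)|\le\|G(h)\|$ for all $h$, we have $|\lambda_0(\theta)-\tau|\le\|a(\theta)\|/\rho$. Hence $\|G(\theta)\|\le|\lambda_0(\theta)|+2\|a(\theta)\|/\rho$, which gives statement 1.

It follows that $\|G(h)\|\le2|h|$ for complex $h$. So $\|\Gamma(\theta)-I\|\le 2/5+1/25<1/2$ on $\mathcal D$, which gives statement 2.

For statement 3, scale $\theta$ so that $\lambda_0(\theta)=1$. Then $|\theta-\theta_0|^2=\alpha^2/(1-\alpha^2)<1/100$, and $f_0(\theta)\le2\|a(\theta)\|^2=\rho^2|\theta-\theta_0|^2/2$. ∎

## 3. Variable projection over ellipsoids

### 3.1. The extended cost function

For $Z=\sum_i\theta_i\theta_i^\top$ put $\Gamma[Z]=\sum_i\Gamma(\theta_i)$. Because $\Gamma$ is quadratic in $\theta$, this is a well-defined linear function of $Z$, and it preserves $\preceq$. Call $Z\succeq0$ regular if $\Gamma[Z]\succ0$. Every $Z\succ0$ is regular, since it dominates a positive multiple of $\theta_0\theta_0^\top$.

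For regular $Z$ define the quadratic forms
$$
M_Z(\theta)=s(\theta)^\top\Gamma[Z]^{-1}s(\theta),\quad
M^0_Z(\theta)=a(\theta)^\top\Gamma[Z]^{-1}a(\theta),\quad
B_Z(\theta)=\operatorname{tr}\big(\Gamma[Z]^{-1}\Gamma(\theta)\big).
$$
Put $F(Z)=\operatorname{tr}(ZM_Z)$ and $F_0(Z)=\operatorname{tr}(ZM_Z^0)$. Both are invariant under scaling of $Z$, and
$$
F(\theta\theta^\top)=f(\theta),\qquad F_0(\theta\theta^\top)=f_0(\theta),\qquad \operatorname{tr}(ZB_Z)=N .
$$
For $Z\succ0$, the condition $\theta\theta^\top\preceq Z$ says that $\theta$ lies in the ellipsoid $\theta^\top Z^{-1}\theta\le1$. For any regular $Z$, it implies $\Gamma(\theta)\preceq\Gamma[Z]$ and $B_Z(\theta)\le N$.

**Lemma 2.** If $Z=\sum_i\theta_i\theta_i^\top$ is regular and all $\theta_i\neq0$, then $F_0(Z)\ge\frac18\rho^2\min_i\alpha(\theta_i)^2$.

*Proof.* By Lemma 1, $\Gamma[Z]\preceq2\sum_i|\theta_i|^2I$. Thus $F_0(Z)\ge\sum_i\|a(\theta_i)\|^2/(2\sum_i|\theta_i|^2)$. Now use $\|a(\theta_i)\|=\rho\,\alpha(\theta_i)|\theta_i|/2$. ∎

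### 3.2. Uniform bounds on the noise

For numbers $v_*>0$ and $\beta\ge1$, consider the condition that
$$
\big|M_Z(\theta)-M^0_Z(\theta)-v_*B_Z(\theta)\big|\le\tfrac12M^0_Z(\theta)+v_*\beta\tag{N1}
$$
for all regular $Z$ and all $\theta$ with $\theta\theta^\top\preceq Z$. Summing over a factorization of $Z$ with $k$ terms gives
$$
|F(Z)-F_0(Z)-v_*N|\le\tfrac12F_0(Z)+v_*k\beta .\tag{$F$}
$$
Put $E(\theta)=f(\theta)-f_0(\theta)-f(\theta_0)$ and $N'=\min(N,n_p-N)$.

**Lemma 3.** There is an absolute constant $C_0\ge1$ with the following property. Let
$$
\beta=C_0\big(k\sqrt{N\ell}+k^2\ell\big),\qquad \beta'=C_0\big(\sqrt{kN'\ell}+k\ell\big).\tag{$\beta$}
$$
Under (MODEL), with probability at least $1-\delta$, condition (N1) holds with $v_*=\sigma^2$, and
$$
|E(\theta)|\le\tfrac12f_0(\theta)+\sigma^2\beta'\quad\text{for all real regular }\theta,\tag{N2}
$$
$$
|E(\theta)|\le\sigma\rho\sqrt{\beta'}+\sigma^2\beta'\quad\text{for all }\theta\in\mathcal D.\tag{N3}
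$$

*Proof.* See Appendix A. ∎

## 4. Global minimization of the cost function

We count work in *sweeps*. One sweep computes either $M_Z$ and $B_Z$ for one $Z$, or $f$ and its first two derivatives at one point. It may include $O(k^3)$ further arithmetic operations. For every structure, a sweep takes a number of operations polynomial in $m$, $n$ and $n_p$.

The algorithms use a bound $\Lambda\ge1$ on the dynamic range:
$$
\|\Gamma_0^{-1/2}a(\theta)\|^2\le\Lambda v_*\|\theta\|^2\quad\text{for all }\theta.\tag{$\Lambda$}
$$
Only $\log\Lambda$ affects the running time, so a very crude bound is enough.

### 4.1. Finding a starting point

The first algorithm tests a guess $v$ of the unknown number $v_*$.

**Algorithm 1 (Test of a noise level).** *Input:* $v,\beta,\Lambda$.

1. Set $A\leftarrow I_k/4$.
2. If $A\not\preceq\Lambda I_k$, return "low".
3. Set $Z\leftarrow A^{-1}$ and $Q\leftarrow(M_Z-vB_Z)/(3v\beta)$.
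4. If $\operatorname{tr}(ZQ)\le12k$, return $Z$.
5. If $Q\not\succeq-A$, return "high".
6. Set $A\leftarrow(1-\frac1{4k})A+\frac1{4k}Q$ and go to step 2.

**Proposition 1.** Algorithm 1 makes at most $k\log_2(4\Lambda)+1$ updates, and any returned $Z$ satisfies $F(Z)\le v(N+36k\beta)$. If (N1) and $(\Lambda)$ hold, then:

1. for $v\ge v_*$, the result is not "low";
2. for $v\le v_*(1+1/N)$, the result is not "high".

*Proof.* At an update, the eigenvalues $\xi_i$ of $Z^{1/2}QZ^{1/2}$ satisfy $\xi_i\ge-1$ and $\sum_i\xi_i>12k$. So $A$ stays positive definite, and $\det A$ is multiplied by
$$
\prod_{i=1}^k\Big(1-\frac1{2k}+\frac{1+\xi_i}{4k}\Big)\ge\Big(1-\frac1{2k}\Big)^k\Big(1+\frac{13}4\Big)\ge\frac{17}8 .
$$
Initially $\det A=4^{-k}$, and $\det A\le\Lambda^k$ whenever step 2 is passed. This bounds the number of updates. The bound on $F(Z)$ restates step 4.

Let $v\ge v_*$. We show by induction that $A(\theta)\le1$ on the ball
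$$
\mathcal K=\{\theta_0+h:\|h\|^2\le1/\Lambda\}.
$$
This is true initially. If it holds for the current $A$, then $\Gamma_0\preceq\Gamma[Z]$. Hence $M_Z^0(\theta)\le v_*$ on $\mathcal K$, by $(\Lambda)$ and $a(\theta_0)=0$. Condition (N1) now gives
$$
M_Z(\theta)-vB_Z(\theta)\le\tfrac32v_*+v_*\beta\le3v\beta\qquad(\theta\in\mathcal K).
$$
Thus $Q(\theta)\le1$ on $\mathcal K$, and the convex combination in step 6 preserves the claim. The parallelogram identity for $\theta_0\pm h$ then gives $A(h)\le1$ whenever $\|h\|^2\le1/\Lambda$. So $A\preceq\Lambda I_k$, which proves statement 1.

For statement 2, let $A(\theta)=1$. By (N1),
$$
M_Z(\theta)\ge v_*\max\big(0,B_Z(\theta)-\beta\big).
$$
If $v\le v_*$, this implies $M_Z(\theta)-vB_Z(\theta)\ge-v\beta$. If $v_*\le v\le v_*(1+1/N)$, it implies
$$
M_Z(\theta)-vB_Z(\theta)\ge-v_*\beta-(v-v_*)N\ge-2v\beta .
$$
In both cases $Q\succeq-A$. ∎

We may assume $F(I)>0$, since otherwise $f$ vanishes identically.

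**Algorithm 2 (Starting point).** *Input:* $\beta,\Lambda$.

1. Define $v_j=(1+1/N)^jF(I)/(2k\Lambda+N+k\beta)$, for $j$ from $0$ up to the first index with $v_j\ge F(I)/N$.
2. By bisection, find $j$ such that Algorithm 1 does not return "low" at $v_j$, and either $j=0$ or it returns "low" at $v_{j-1}$.
3. Compute a Cholesky factorization $Z=\sum_{i=1}^k\theta_i\theta_i^\top$ of the matrix returned at $v_j$.
4. Return the regular $\theta_i$ with the smallest value of $f$, and call it $\theta^{(0)}$.

The algorithm reports failure if step 3 or step 4 is impossible.

**Proposition 2.** Suppose that (N1) and $(\Lambda)$ hold, and that $\rho^2\ge Cv_*k\beta$ for a sufficiently large $C$. Then Algorithm 2 succeeds after $O(k\log^2(N\Lambda\beta))$ sweeps, and
$$
\alpha(\theta^{(0)})^2=O(v_*k\beta/\rho^2).
$$

*Proof.* At the last grid point, Algorithm 1 returns $Z=4I$ at once. Bisection can therefore maintain an upper index that is not "low" and a lower index that is "low" or equals $-1$. No monotonicity is needed. The grid has $O(N\log(2\Lambda\beta))$ points, which gives the count of sweeps.

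Since $\theta_0\theta_0^\top\preceq I$, we have $F_0(I)\le k\Lambda v_*$. Hence $v_0\le v_*$ by $(F)$. If $j>0$, Proposition 1 gives $v_{j-1}<v_*$. In either case $v_j\le v_*(1+1/N)$, so the result at $v_j$ is not "high".

The result is thus a matrix $Z$ with $F(Z)\le v_*(N+73k\beta)$. By $(F)$,
$$
F_0(Z)\le148\,v_*k\beta .
$$
By Lemma 2, some $\theta_i$ has $\alpha(\theta_i)^2=O(v_*k\beta/\rho^2)$. By Lemma 1, it is regular and $f_0(\theta_i)=O(v_*k\beta)$. Since $f(\theta^{(0)})\le f(\theta_i)$, two applications of $(F)$ give $f_0(\theta^{(0)})\le3f_0(\theta_i)+4v_*k\beta$. Lemma 2, applied to $\theta^{(0)}\theta^{(0)\top}$, completes the proof. ∎

### 4.2. Local refinement

**Algorithm 3 (Newton refinement).** *Input:* a regular $\theta^{(0)}$.

1. Define the linear functional $\lambda(\theta)=\operatorname{tr}\big(\Gamma(\theta^{(0)})^{-1}G(\theta)G(\theta^{(0)})^\top\big)/N$.
2. Starting from $\theta^{(0)}$, compute the Newton iterates $\theta^{(j)}$ for minimizing $f$ on the hyperplane $\mathcal H=\{\theta:\lambda(\theta)=1\}$.

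**Proposition 3.** There is an absolute constant $c_0>0$ with the following property. Suppose that (N2) and (N3) hold, that $\sigma^2\beta'\le c_0\rho^2$, and that $\alpha(\theta^{(0)})^2\le c_0$. Then (OUTER) attains its minimum $f_*$, all iterates are regular, and
$$
f(\theta^{(j)})-f_*\le\rho^2\,2^{-2^j}.
$$

*Proof.* See Appendix A. ∎

### 4.3. The main theorem

**Theorem 1.** There is an absolute constant $C$ such that the following holds for every affine structure and every weight matrix. Assume (MODEL), and suppose that the margin satisfies
$$
\rho^2\ge C\sigma^2\big(k^2\sqrt{nd\,\ell}+k^3\ell\big).\tag{SNR}
$$
Let $\Lambda\ge n_p/\delta$ satisfy $(\Lambda)$ with $v_*=\sigma^2$, and let $0<\varepsilon<1$. Then, with probability at least $1-\delta$, problem (OUTER) attains its global minimum $f_*$, and Algorithms 2 and 3 compute a regular $R$ with
$$
f(R)\le f_*+\varepsilon\sigma^2
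$$
in $O\big(k\log^2\Lambda+\log\log(4/\varepsilon)\big)$ sweeps. The algorithms use neither $\sigma$ nor $\rho$.

*Proof.* Take $\beta$ from $(\beta)$. Replace $\rho$ by the smaller number defined by $\rho^2=C_1\sigma^2k\beta$, where $C_1=C/C_0$. Consider the event of Lemma 3.

For large $C_1$, Proposition 2 gives $\alpha(\theta^{(0)})^2\le c_0$. Also $\sigma^2\beta'\le c_0\rho^2$, since $\beta'\le\beta$. By Proposition 3, $\lceil\log_2\log_2(C_1k\beta/\varepsilon)\rceil$ Newton steps suffice. The count follows from $k\le N\le n_p\le\Lambda$ and $\beta=O(\Lambda^3)$. ∎

**Note 1 (Bit complexity).** For rational $\mathscr S$ and $W$, the method is also polynomial in the bit model.

- Rounding the data so that $\nu$ moves by at most $\varepsilon/\Lambda^2$ changes only the constants.
- While Algorithm 1 runs, the eigenvalues of $A$ lie in $[(4\Lambda)^{-k},\Lambda]$. We may round each update to a matrix between $(1-\frac1{100k})A$ and $A$, using $O(k\log\Lambda)$ fractional bits. The ellipsoid still contains $\mathcal K$, and the determinant still doubles.
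- An $LDL^\top$ factorization gives the directions $\theta_i$ without square roots.
- For $h$ parallel to $\mathcal H$, the proof of Proposition 3 and $(\Lambda)$ give $|h|=O(\sqrt\Lambda\,\|h\|)$. So the Newton iterates can be rounded within $\mathcal H$ to polynomially many bits.

## 5. Mosaic Hankel structures

### 5.1. Computational complexity

**Corollary 1.** For a mosaic Hankel structure with element-wise weights and fixed values, a sweep takes $O(d^3m^2n)$ arithmetic operations. Under the hypotheses of Theorem 1, the total is
$$
O\big(d^4m^3n\log^2\Lambda+d^3m^2n\log\log(4/\varepsilon)\big).
$$

*Proof.* See Appendix A. ∎

A sweep thus has the same complexity bound as one Jacobian evaluation in [1].

### 5.2. Ill-conditioned $\Gamma$

Here $d=1$, and constants may depend on the system but not on $n$. We identify each block of $R$ with the polynomial $R^{(i)}(z)$ that has its entries as coefficients. We no longer normalize $\Gamma_0$.

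**Example 2 (Undamped oscillations).** Take a scalar Hankel structure with $W=I$. Let $(p_0)_t=\sum_{j=1}^rc_j\zeta_j^t$, with fixed distinct $\zeta_j$ on the unit circle and $c_j\ne0$. Then $\kappa_2(\Gamma_0)$ grows like $n^2$ [1, Section 6.2]. Nevertheless, $\rho^2\ge cn$ for large $n$.

To see this, let $R_0(z)$ be the kernel polynomial. The Taylor coefficients of $1/R_0(z)$ are bounded, so $\|y\|\le Cn\|G(R_0)^\top y\|$ for all $y$. Hence $\|\Gamma_0^{-1/2}G(R)\|\le Cn\|R\|$.

Next take $\psi\in C_c^\infty(0,1)$ with integral one, and put $y_t=\psi(t/n)\zeta_j^{-t}$. Then
$$
\|G(R_0)^\top y\|=O(n^{-1/2}),\qquad y^\top a(R)=nc_jR(\zeta_j)+O(\|R\|).
$$
Therefore $\|\Gamma_0^{-1/2}a(R)\|\ge cn^{3/2}\|R\|$ for $R\perp R_0$, and the claim follows.

Fast sampling of a continuous-time system makes $\Gamma_0$ much worse conditioned. Consider $q$ stacked Hankel blocks, each of height $\mu+1\ge2$. The first block has unit weights. Each other block has unit weights or is fixed. This covers errors-in-variables and output-error identification. Write $R^{(i)}(z)=H^{(i)}(n(z-1))$, and use the coefficients of $H=(H^{(1)},\dots,H^{(q)})$ as coordinates.

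**Proposition 4.** For each $n$, let $p_0=(p^{(1)},\dots,p^{(q)})$ be annihilated by $H_n$. Suppose that:

1. the entries of $p_0$ are uniformly bounded, and the step functions $\tau\mapsto p^{(i)}_{\lceil n\tau\rceil}$ converge to $w^{(i)}$ in $L^2(0,1)$;
2. $H_n\to H_\infty$, where $\deg H^{(1)}_\infty=\mu$;
3. the multiples of $H_\infty$ are the only $H$ of degree at most $\mu$ with $\sum_iH^{(i)}(d/d\tau)w^{(i)}=0$ in the sense of distributions.

Then $\rho^2\ge cn$ and $\kappa_2(\Gamma_0)\ge cn^{2\mu}$ for large $n$. Moreover, $(\Lambda)$ holds with $v_*=\sigma^2$ and $\Lambda=O(1+n^{2\mu+1}/\sigma^2)$.

*Proof.* See Appendix A. ∎

For such a system, any fixed noise level and fixed $\delta,\varepsilon$, the global minimum is found in $O(n\log^2n)$ operations once $n$ is large. The noise variance may even grow like $c\sqrt{n/\log n}$.

### 5.3. Scalar Hankel matrices

Propositions 1 and 2 are deterministic, so they can be applied to denoised data. We use the following result of Ostrovskii [10, (17) and Corollary 3.1].

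*Suppose that a two-sided sequence satisfies an unknown linear recurrence of order $r$, and that $2h+1\ge r$ consecutive samples are observed in white complex Gaussian noise of level $\sigma$. Second-order cone programming gives an estimate of these samples whose squared error is at most*
$$
C\sigma^2\big(r\log(eh)+\log\delta^{-1}\big)\log^2(er)\log(eh/r)
$$
*with probability at least $1-\delta$.*

**Theorem 2.** Assume (MODEL) for the $(r+1)\times n$ Hankel structure with $W=I$, and suppose that the first and last entries of $\theta_0$ are nonzero. Let $\sigma$ be known, and let $\Lambda$ be as in Theorem 1. If
$$
\rho^2\ge C\sigma^2r^2\ell^4,
$$
then, with probability at least $1-\delta$, problem (SLRA) is solved globally to within $\varepsilon\sigma^2$ in time polynomial in $n$, $\log\Lambda$ and $\log(1/\varepsilon)$.

*Proof.* Add independent imaginary noise, apply the estimator of [10], and take the real part. If $n_p$ is even, use two overlapping windows. With probability at least $1-\delta/2$, this gives $\tilde p=p_0+e$ with $\|e\|^2\le\Delta:=C'\sigma^2r\ell^4$, where $C'\ge1$.

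Form $M_Z$ from $\tilde p$. If $\theta\theta^\top\preceq Z$, then $\|\Gamma[Z]^{-1/2}G(\theta)e\|^2\le\Delta$. With $v_*=\Delta/N$, the left side of (N1) is therefore at most
$$
2\sqrt{\Delta M_Z^0(\theta)}+\Delta\le\tfrac12M_Z^0(\theta)+3\Delta .
$$
So (N1) holds with $\beta=3N$, and $(\Lambda)$ holds with $N\Lambda$ in place of $\Lambda$.

Replace $\rho^2$ by $C\sigma^2r^2\ell^4$. Algorithm 2, applied to $\tilde p$, gives $\alpha(\theta^{(0)})^2=O(k\Delta/\rho^2)$, which is at most $c_0$ for large $C$.

Now run Algorithm 3 on the original data $p_D$. Here $N'\le n_p-n=r$, so $\beta'=O(r\ell)$. Lemma 3, with $\delta/2$ in place of $\delta$, and Proposition 3 apply. Every nonzero $R$ is regular, so the result solves (SLRA). ∎

## 6. Hardness below the threshold

For unstructured matrices and fixed $m$, the level $\rho^2\asymp\sigma^2\sqrt n$ is where the kernel becomes statistically recoverable [15]. The singular value decomposition still solves Problem 1 below that level. For general structures, the optimization itself becomes hard there.

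In the next theorem, an algorithm reads polynomially many bits of its real data.

**Theorem 3.** Fix $0<\gamma<1/2$. Consider (MODEL) with a rational structure, $d=1$, $W=I$ and $\sigma=1$, under the promises
$$
m\le n^\gamma,\qquad \rho^2\ge n^{1/2-\gamma},\qquad (\Lambda)\text{ holds with }v_*=1,\ \Lambda=n .
$$
Suppose that a randomized polynomial-time algorithm, for every such structure and signal, returns a regular $R$ with
$$
f(R)\le\inf f+n^{1-\gamma}
$$
with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$. This remains true if only structures for which (OUTER) and (SLRA) coincide are allowed.

The reduction has two blocks. The first puts poles of $f$ near every $\theta$ that does not encode a satisfying assignment. The second supplies the margin through a signal too weak to be detected. The columns of the first block are of the type used in [9] to express fractional programs.

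*Proof.* Take a 3-CNF formula in $r$ variables, with three distinct variables in each clause. Put $m=r+1$, and let $T$ be $m$ plus the number of clauses. We may assume that $T$ is large. Put $J=2T^{\lceil20/\gamma\rceil}$ and write $\theta=(x,t)$.

*Linear forms.* Let $\mathcal B$ list the coefficient vectors $b$ of the following forms $b^\top\theta$, where $u$ ranges over $J^{-1}\mathbb Z$:

- $t-ux_i$ and $x_i-ut$, for every variable and $|u|\le1/2$;
- $\pm x_i\pm x_j\pm x_l-ut$, for every clause, with the signs of its literals, and $-6\le u\le-3/2$.

Then $|\mathcal B|\le5TJ$ and $\|b\|\le7$. The forms have two properties.

(a) If $x\in\{\pm1\}^r$ satisfies the formula and $t=1$, then $|b^\top\theta|\ge1/2$ for all $b$. For the clause forms, this holds because the literals of a satisfied clause sum to at least $-1$.

(b) If $|b^\top\theta|>\|\theta\|/J$ for all $b$, then the signs of $x_i/t$ satisfy the formula. Indeed, the first group forces $t\ne0$ and $1/2<|x_i/t|<2$. The literals of a violated clause would then sum to $u't$ with $-6<u'<-3/2$. A grid point $u$ nearest to $u'$ would contradict the hypothesis.

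*The structure.* Put $n_1=m|\mathcal B|$ and $\eta=1/(200\lceil\sqrt{n_1}\rceil)$. For each $b\in\mathcal B$ and each unit vector $e_j\in\mathbb R^m$, take the column $p_{b,j}\,b-\eta e_j$, with its own parameter $p_{b,j}$. Append an unstructured $m\times J$ block $Y$. Then
$$
J\le n\le6T^2J,\qquad m\le T\le n^{\gamma/20}.
$$
The matrix $\Gamma(\theta)$ is diagonal, with entries $(b^\top\theta)^2$ and $\|\theta\|^2$. The constraint $\theta^\top\mathscr S(p)=0$ includes
$$
p_{b,j}\,b^\top\theta=\eta\,e_j^\top\theta\qquad(j=1,\dots,m).\tag{$*$}
$$
A nonzero $\theta$ that is not regular is therefore infeasible. So (OUTER) and (SLRA) coincide.

*A hidden signal.* Suppose that $x$ satisfies the formula, and put $\theta_0=(x,1)/\sqrt m$. Define the first $n_1$ entries of $p_0$ by $(*)$ at $\theta_0$. By (a), they are at most $2\eta$ in modulus, so their joint norm is at most $1/100$.

Let the remaining entries form a random matrix $Y_0$ with independent columns
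$$
\mathcal N\big(0,\omega(I-\theta_0\theta_0^\top)\big),\qquad\omega=\frac1{100\sqrt{mJ}} .
$$
After averaging over $Y_0$, the law of $p_D=p_0+\nu$ is Gaussian. Its Kullback–Leibler divergence from $\mathcal N(0,I)$ is at most
$$
\tfrac12\,10^{-4}+\tfrac12mJ\big(\omega-\log(1+\omega)\big)\le\tfrac12\,10^{-4}+\tfrac14mJ\omega^2<10^{-4}.
$$
By Pinsker's inequality, the two laws are within $0.01$ in total variation.

*The promises hold.* By the standard bounds for Gaussian matrices [16], with probability at least $0.99$ the $r$ nonzero squared singular values of $Y_0$ lie in $[\omega J/4,\,4\omega J]$. On this event $\operatorname{rank}\mathscr S(p_0)=r$.

By (a), $\|\Gamma_0^{-1/2}G(h)\|\le14\sqrt m\,\|h\|$. For $h\perp\theta_0$, the second block gives $\|\Gamma_0^{-1/2}a(h)\|^2\ge\omega J\|h\|^2/4$. Hence
$$
\rho^2\ge cJ^{1/2}m^{-3/2}\ge c'n^{1/2}T^{-5/2}\ge n^{1/2-\gamma}.
$$
The first $n_1$ columns of $\mathscr S(p_0)$ have norm at most $15\eta$. For unit $\theta$ this gives
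$$
\|\Gamma_0^{-1/2}a(\theta)\|^2\le4mn_1(15\eta)^2+4\omega J\le n .
$$

*Near-minimizers encode assignments.* Suppose that a regular $\theta$ has $|b^\top\theta|\le\|\theta\|/J$ for some $b$. The $m$ parameters that $(*)$ forces for this $b$ have norm at least $\eta J$. Thus
$$
f_0(\theta)\ge(\eta J-0.01)^2\ge cJ/T^2\ge c'n^{1-\gamma/5}.
$$
Apply Lemma 3 with $\delta=0.01$, conditionally on $p_0$. Since $\beta'=O(n^{0.6})$, inequality (N2) gives $f(\theta)>f(\theta_0)+n^{1-\gamma}$ for all such $\theta$. By (b), every successful output then encodes a satisfying assignment.

*The reduction.* Run the assumed algorithm on this structure with pure noise $p_D\sim\mathcal N(0,I)$, stopping it at its time bound. This requires no knowledge of $x$. The bits that it reads can be sampled in polynomial time to within $0.01$ in total variation.

Test the assignment encoded by the output. If the formula is satisfiable, the test succeeds with probability at least $2/3-0.04>1/2$. Otherwise it never succeeds. So 3-SAT is in RP. ∎

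**Note 2.** These instances belong to the class $\Phi\mathscr H_{\mathbf m,\mathbf n}$ of [1]. Take Hankel blocks of height one and weights in $\{1,\infty\}$, and let $\Phi$ consist of $I_m$ followed by the columns $b\in\mathcal B$.

## 7. Conclusions

For general affine structures, the complexity of structured low-rank approximation changes at $\rho^2/\sigma^2=n^{1/2}$, up to powers of $m$ and logarithms. Above this level, the variable projection cost can be minimized globally in polynomial time, and in nearly linear time for mosaic Hankel matrices. The conditioning of $\Gamma$ enters the operation count only through $\log\Lambda$. Below this level, no polynomial-time method handles all structures unless $\mathrm{NP}=\mathrm{RP}$.

We have not optimized the constants or the powers of $k$, and we have not tested the method in floating-point arithmetic. Particular structures can have lower thresholds, as Theorem 2 shows. The computational threshold for mosaic Hankel matrices with several block rows and $\Phi=I$ remains open.

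## Appendix A. Proofs

**Proof of Lemma 3.** We use two published facts.

- In $j$ real variables, $h$ polynomials of degree at most $D$ take at most $(ChD)^j$ sign vectors in $\{-,0,+\}^h$ [17].
- For a symmetric matrix $X$ and $x>0$, the inequality $|\nu^\top X\nu-\operatorname{tr}X|\le C(\|X\|_F\sqrt x+\|X\|x)$ fails with probability at most $2e^{-x}$ [18].

*A uniform inequality.* Let $X(u)$, $u\in\mathbb R^j$, be a symmetric $n_p\times n_p$ matrix with entries $P_{il}(u)/q(u)$, where all the polynomials have degree $O(n_p)$. Put $K=j\ell$. We claim that, with probability at least $1-\delta/10$,
$$
|\nu^\top X(u)\nu-\operatorname{tr}X(u)|\le C\big(\|X(u)\|_F\sqrt K+K\big)\tag{U1}
$$
for all $u$ with $q(u)\ne0$ and $\|X(u)\|\le1$.

Classify these $u$ by the signs of $q$ and of $P_{il}-zq/n_p^2$, for all integers $|z|\le n_p^2$. There are at most $e^{CK}$ classes. Two matrices in one class differ by at most $1/n_p$ in Frobenius norm.

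A union bound gives (U1) for one fixed representative of each class, together with $\|\nu\|^2\le C(n_p+K)$. Within a class, the left side of (U1) changes by at most $\|\nu\|^2/n_p+1=O(K)$. This proves the claim.

If $w(u)$ is a vector with entries of the same kind, apply the claim to $\tau^2w(u)w(u)^\top$, with $\tau$ as an extra variable. Choosing $\tau=1/\|w(u)\|$ gives
$$
|w(u)^\top\nu|\le C\|w(u)\|\sqrt K\quad\text{for all }u\text{ with }q(u)\ne0 .\tag{U2}
$$

*Condition (N1).* Put $X=G(\theta)^\top\Gamma[Z]^{-1}G(\theta)$ and $w=G(\theta)^\top\Gamma[Z]^{-1}a(\theta)$. Then
$$
M_Z(\theta)-M_Z^0(\theta)-\sigma^2B_Z(\theta)=2\sigma w^\top\nu+\sigma^2(\nu^\top X\nu-\operatorname{tr}X).
$$
By Cramer's rule, $X$ and $w$ are rational of degree $O(N)$ in the $O(k^2)$ variables $(Z,\theta)$, with denominator $\det\Gamma[Z]$.

If $\theta\theta^\top\preceq Z$, then $\|X\|\le1$, $\|X\|_F\le\sqrt N$ and $\|w\|^2\le M_Z^0(\theta)$. So (N1) follows from (U1), (U2) and
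$$
2C\sigma\|w\|\sqrt K\le\tfrac12\|w\|^2+2C^2\sigma^2K .
$$

*Conditions (N2) and (N3).* Now put $P=G^\top\Gamma^{-1}G$ and $w=G^\top\Gamma^{-1}a$, as functions of $\theta$. With $X=P(\theta)-P(\theta_0)$,
$$
E(\theta)=2\sigma w^\top\nu+\sigma^2\nu^\top X\nu .
$$
For real or complex $\theta$, the matrix $P(\theta)$ is symmetric and idempotent of rank $N$. Thus $I-P(\theta)$ has rank $n_p-N$. It follows that $\operatorname{tr}X=0$ and $\operatorname{rank}X\le2N'$.

For real $\theta$ we have $\|X\|\le1$ and $\|w\|^2=f_0(\theta)$. There are $k$ variables, so (U1) and (U2) give (N2).

On $\mathcal D$, Lemma 1 gives $\|X\|\le4$, $\|X\|_F\le4\sqrt{2N'}$ and $\|w\|\le\rho$. The real and imaginary parts of $X/4$ and $w$ are rational in $2k$ real variables, with denominator $|\det\Gamma(\theta)|^2$. Applying (U1) and (U2) to them gives (N3).

We have used eight families in all, so the total failure probability is less than $\delta$. ∎

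**Proof of Proposition 3.** Rescaling $\theta^{(0)}$ rescales $\mathcal H$ and all the iterates. We may therefore assume $\lambda_0(\theta^{(0)})=1$, so that $|\theta^{(0)}-\theta_0|\le2\sqrt{c_0}$. Newton's method is affine invariant, so we measure derivatives in the norm $|\cdot|$. Let $\Pi$ be the orthogonal projector onto $\ker\lambda_0$ in this norm.

*Convexity near $\theta_0$.* Put
$$
g=\frac4{\rho^2}\big(f-f(\theta_0)\big)=g_0+e,\qquad g_0=\frac{4f_0}{\rho^2},\qquad e=\frac{4E}{\rho^2}.
$$
Both terms are holomorphic on $\mathcal D$. There $|g_0|\le1$ by Lemma 1, and $|e|\le8\sqrt{c_0}$ by (N3). For real $h$, we have $g_0(\theta_0+h)=|\Pi h|^2+O(|h|^3)$.

Cauchy's estimates give an absolute $C_2\ge1$ such that
$$
\|D^3g(\theta)\|\le C_2,\qquad\|D^2g(\theta)-2\Pi\|\le C_2\big(|\theta-\theta_0|+\sqrt{c_0}\big)
$$
for real $\theta$ with $|\theta-\theta_0|\le1/20$.

By Lemma 1, $G(\theta^{(0)})^\top\Gamma(\theta^{(0)})^{-1}$ differs from $G(\theta_0)^\top$ by $O(\sqrt{c_0})$ in norm. Hence
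$$
|\lambda(h)-\lambda_0(h)|=O(\sqrt{c_0})\,|h| .\tag{$\lambda$}
$$
For $h$ parallel to $\mathcal H$, this gives $|\Pi h|^2\ge(1-O(c_0))|h|^2$.

Fix $r_0=1/(20C_2)$ and put $U=\{\theta\in\mathcal H:|\theta-\theta_0|\le r_0\}$. For small $c_0$, the Hessian of $g$ restricted to $\mathcal H$ lies between $I$ and $3I$ throughout $U$.

*Global optimality.* Let $\theta$ be any regular vector with $f(\theta)\le f(\theta_0)$. By (N2), $f_0(\theta)\le2c_0\rho^2$. By Lemma 2, $\alpha(\theta)^2\le16c_0$. By $(\lambda)$, the line $\mathbb R\theta$ then meets $\mathcal H$ at distance $O(\sqrt{c_0})$ from $\theta_0$, inside $U$. This applies in particular to $\theta_0$ itself.

Consequently a minimizer $\theta^*$ of $f$ on the compact set $U$ minimizes $f$ over all regular $\theta$. It satisfies $|\theta^*-\theta_0|=O(\sqrt{c_0})$, so it is a stationary point in the relative interior of $U$.

Every regular $R$ is a limit of regular matrices whose last $d\times d$ block is invertible. Each of these has the row space of some regular $R(\theta)$. The function $f$ is continuous at $R$ and depends only on the row space. Hence $f(\theta^*)$ is the minimum $f_*$ of (OUTER).

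*Convergence.* On $U$, the derivative bounds give
$$
|\theta^{(j+1)}-\theta^*|\le\tfrac12C_2|\theta^{(j)}-\theta^*|^2 .
$$
The initial error is $O(\sqrt{c_0})$. For small $c_0$, the iterates therefore stay in $U$, and $C_2|\theta^{(j)}-\theta^*|\le2^{-2^j}$. The claim follows from $g(\theta^{(j)})-g(\theta^*)\le\frac32|\theta^{(j)}-\theta^*|^2$. ∎

**Proof of Corollary 1.** By [1, Lemma 1 and Theorem 1], the $d\times d$ blocks of $\Gamma(R)$ are $RV_{ij}R^\top$. Here $V_{ij}=0$ for $|i-j|\ge m$, and each $V_{ij}$ has at most $m$ nonzero entries. So the linear map $Z\mapsto\Gamma[Z]$ and its adjoint each cost $O(d^2m^2n)$ operations. The adjoint reads only the entries within the block band.

The banded Cholesky factorization of $\Gamma[Z]$ costs $O(d^3m^2n)$. The entries of $\Gamma[Z]^{-1}$ within the band follow from the factor at the same cost [19]. Applying the adjoint to them gives $B_Z$. With $Z=\theta^{(0)}\theta^{(0)\top}$, this also gives $\lambda(\theta)=\theta^\top B_Z\theta^{(0)}/N$.

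The matrix $M_Z$ needs $k\le dm$ banded solves and $k^2$ inner products of length $nd$. Their cost is again $O(d^3m^2n)$.

For the derivatives at $\theta$, put $y=\Gamma^{-1}s$ and $z(h)=s(h)-\big(G(h)G^\top+GG(h)^\top\big)y$. Then
$$
Df[h]=y^\top\big(s(h)+z(h)\big),\qquad D^2f[h,h]=2z(h)^\top\Gamma^{-1}z(h)-2y^\top\Gamma(h)y .
$$
Each of the $k$ vectors $z(e_i)$ costs $O(dmn)$. The first term of the Hessian is computed like $M_Z$. The second is obtained by applying the adjoint to $yy^\top$. ∎

**Proof of Proposition 4.** Scale the kernel so that $\Gamma_0=\Gamma(H_n)$. Extend $y\in\mathbb R^n$ by zeros and put $(\nabla y)_j=n(y_{j-1}-y_j)$. The vector $G(H)^\top y$ consists of the sequences $H^{(i)}(\nabla)y$ for the blocks that are not fixed, and
$$
y^\top a(H)=\sum_{i=1}^q\big\langle H^{(i)}(\nabla)y,\,p^{(i)}\big\rangle .
$$

Put $g=H_n^{(1)}(\nabla)y$ and $x=(y,\nabla y,\dots,\nabla^{\mu-1}y)$. By hypothesis 2,
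$$
x_{j-1}=(I+A_n/n)\,x_j+b_ng_j/n,\qquad x_{n+\mu}=0,
$$
with a bounded companion matrix $A_n$ and a bounded vector $b_n$. Hence $\|x_j\|\le Cn^{-1}\sum_l|g_l|$ for $1\le j\le n+\mu$.

The Cauchy–Schwarz inequality gives $\|\nabla^iy\|\le C\|g\|$ for $i<\mu$. The definition of $g$ extends this to $i=\mu$. Therefore
$$
\|\Gamma_0^{-1/2}G(H)\|\le C\|H\|,\qquad\Gamma_0\succeq cI .
$$

We next show that $\|\Gamma_0^{-1/2}a(H)\|\ge c\sqrt n\,\|H\|$ for $H\perp H_n$ and large $n$. Otherwise, along a subsequence, there are unit vectors $K_n\perp H_n$ with $K_n\to K$ and $\|\Gamma_0^{-1/2}a(K_n)\|=o(\sqrt n)$.

Take $y_j=\psi(j/n)$ with $\psi\in C_c^\infty(0,1)$. Then $\|\Gamma_0^{1/2}y\|=O(\sqrt n)$, and so
$$
0=\lim\frac{y^\top a(K_n)}n=\sum_i\int_0^1w^{(i)}\,K^{(i)}(-d/d\tau)\psi\;d\tau .
$$
This contradicts hypothesis 3, since $K$ is a unit vector orthogonal to $H_\infty$. Hence $\mathscr S(p_0)$ has rank $m-1$ and $\rho^2\ge cn$.

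The Rayleigh quotient of $\Gamma_0$ is $O(1)$ at these smooth vectors $y$, and at least $cn^{2\mu}$ at $y=e_1$. This gives the bound on $\kappa_2(\Gamma_0)$.

Finally, the kernel has norm $O(n^\mu)$ in the original coordinates. After normalizing $\|\theta_0\|=1$, we thus have $\Gamma_0\succeq cn^{-2\mu}I$. Together with $\|a(\theta)\|^2=O(n)\|\theta\|^2$, this gives the bound on $\Lambda$. ∎
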